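# The Memory Cost of Tracking Sum-of-Sines Stimuli

Claude

*Autonomous unpublished manuscript*

**Abstract.** The electric fish *Eigenmannia virescens* tracks a single sinusoid better than a sum of sines, although both stimuli are deterministic. We determine how much memory a tracker needs to exploit that determinism. We work in discrete time, with a stable scalar rational plant and a periodic Gaussian stimulus containing all of its $N$ harmonics, as $N\to\infty$. Trackers may be nonlinear, time-varying and randomized, and may learn for an unlimited time, but their state holds limited information about the stimulus. We characterize every attainable combination of Bode plot and output spectrum. A rational Bode plot $F(z)$, where $z$ is the unit delay, costs exactly $2\sum\log(1/|\lambda|)$ nats per sinusoid if $F(0)=0$, the sum running over its poles in the unit disc. Otherwise its cost is infinite. The least quadratic tracking cost at each memory size is the value of an explicit convex problem, and an explicit finite-state tracker approaches it. For some plants, less than one bit per sinusoid matches an exact internal model, which replaying a stored waveform cannot do at any finite rate. For evenly spread random-phase sinusoids sensed in noise, memory $o(N)$ gives no predictive advantage.

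## I. Introduction

Animals follow a moving target more accurately when they can anticipate it. The glass knifefish *Eigenmannia virescens* is a well-studied example. It follows an oscillating refuge with less error and less phase lag when the motion is one sinusoid than when it is a sum of sines. In both cases the response is highly coherent with the stimulus [2]. The usual explanation is that a single sine is "predictable", so the animal can build an internal model of it [3], whereas a sum of sines is "pseudorandom".

Yang et al. [1] formalized the first half of this explanation. They coupled an adaptive frequency identifier to a damped oscillator and proved exponential convergence for one sinusoid, leaving sums of sines open. The second half is puzzling, because a sum of sines is as deterministic as a single sine. Repetitive controllers [4] and adaptive regulators [5] are designed to track such signals. A sum of sines can therefore be unpredictable only relative to some limited resource.

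This paper takes that resource to be memory, measured as the information that the tracker's state holds about the stimulus. We assume no architecture or learning rule. We ask which Bode plots are possible with a given memory, and how small the tracking cost can be.

The closest earlier work concerns side information. Martins, Dahleh and Doyle [7] showed that a preview of a disturbance, sent over a channel, lowers Bode's sensitivity integral by at most the channel capacity. Weissman and Merhav [8] related prediction with a finite set of predictors to the rate–distortion function of the innovations. Venkataramanan and Pradhan [9] characterized source coding with delayed feedforward by a limit of directed-information optimizations. Our lower bound starts from the entropy chain rule used in these works. Our construction extends Pradhan's scheme [10], which describes a block of a white Gaussian source by one geometrically weighted sum. Unstable poles play related roles in feedback communication [11], [12] and in the data-rate theorem [13]. Memory has also been treated as a control resource in [6], in the form of internal-model components such as resonators. To our knowledge, neither the set of attainable Bode plots nor the optimal cost has been determined under a memory constraint.

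We determine both for periodic Gaussian stimuli with many harmonics. First, we show that arbitrary trackers with $R$ nats of memory per sample of the period attain the same second-order behaviors as limits of certain linear filters. These filters are causal in form but may have unstable poles of total logarithmic size $R$ (Proposition 3). Second, we give the optimal cost for every $R$ as an extremal problem for a Hankel operator (Proposition 4). Third, we show that adding a stored waveform to a linear loop can be strictly suboptimal (Proposition 5). Finally, we treat fixed-amplitude stimuli with evenly spread, possibly incommensurate, frequencies. Sensed in noise, they give no predictive advantage to any tracker with memory $o(N)$ (Proposition 6).

## II. Model

### A. Motivation

A causal linear loop reacts to the recent past of the stimulus. To do better on a repeating stimulus, a tracker must carry information from one repetition to the next. The number of state variables is a poor measure of this ability, since one exact real number can hold a whole waveform.

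We use mutual information instead. A machine with $S$ states holds at most $\log S$ nats. Analog networks are covered too. If $n$ state variables have variance at most $v$, and each then receives independent Gaussian noise of variance $v_0$ at every step, they hold at most $\frac n2\log(1+v/v_0)$ nats.

### B. Formulation

Let $z$ be the unit delay. A function $G=\sum_{k\in\mathbb Z}g_kz^k$ on the unit circle acts by $(Gx)_t=\sum_kg_kx_{t-k}$. All such coefficients are real. A *filter* is a rational function with no pole on the circle. It is *stable* if it has no pole in the closed disc. Poles inside the disc make its action noncausal. For a filter with $F(0)=0$, define

$$\mu(F)=\sum_{\lambda}\log\frac1{|\lambda|},$$

summing over its poles in the open disc, with multiplicity. We write $\int$ for the mean over the circle and $h$ for differential entropy. Logarithms are natural. The information inequalities we use are in [15].

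**Stimulus.** Let $K=2N+1$. Let $w$ be $K$-periodic, with $w_0,\dots,w_{K-1}$ independent standard normal variables. The refuge position is

$$r=Mw, \tag{1}$$

where $M$ and $1/M$ are stable filters and $M(0)=1$. Thus $r$ is a constant plus $N$ harmonically related sinusoids, with independent uniform phases and Rayleigh amplitudes. Its power spectrum is shaped by $|M|^2$.

**Tracker.** The fish position is $y=Pu$, where $P\ne0$ is a stable filter that may contain a delay. The motor command $u$ vanishes for $t<0$. For $t\ge0$ it is generated by

$$u_t=g_t(s_t,\eta_t),\qquad s_{t+1}=f_t(s_t,\;r_t,\;y_t+\nu_t,\;\eta_t). \tag{2}$$

The measurable maps $f_t,g_t$ are arbitrary and may depend on $K$, so the tracker may know the frequencies. The $\eta_t$ are internal random variables. The $\nu_t$ are centered Gaussian with a fixed variance $\sigma^2>0$, which prevents the plant from serving as an exact register. The stimulus, $s_0$, and all the $\eta_t$ and $\nu_t$ are independent. We require $\sup_t\mathbb Eu_t^2<\infty$. Trackers that sense only the noisy error $r_t-y_t-\nu_t$ are a special case.

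The *memory* of the tracker is

$$B=\sup_{t\ge0}I(s_t;r).$$

**Behavior.** Put $x_t=(r_t,u_t)^\top$. Along some sequence $T\to\infty$, the averages $T^{-1}\sum_{0\le t<T}\mathbb E\,x_{t+k}x_t^\top$ converge for every lag $k$. The limits are the covariances of a wide-sense stationary pair, which we call a *behavior* of the tracker. It records the measured Bode plot and the spectrum of the incoherent remainder. We regard stationary pairs as sequences in a Hilbert space with norm $\|\cdot\|$. Convergence of pairs means convergence of the covariances at each lag.

A stationary pair $(r,u)$ is *attainable with rate $R$* if it is a limit of behaviors along a sequence $K\to\infty$ with $\limsup B/K\le R$. In such a pair, $r$ has spectral density $|M|^2$. Rate $R$ corresponds to $2R$ nats per sinusoid.

**Problem 1.** Which pairs are attainable with rate $R$? In particular, what rate does a prescribed Bode plot $u=Fr$ require?

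Fix $\rho\ge0$ such that $|P|^2+\rho>0$ on the circle. The cost of a tracker is

$$\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\mathbb E\big[(r_t-y_t)^2+\rho u_t^2\big]. \tag{3}$$

No finite learning period affects this cost. Let $J^*(K,B)$ be its infimum over trackers with memory at most $B$.

**Problem 2.** What is the limit of $J^*(K,RK)$, and which tracker approaches it?

## III. Attainable Bode Plots

We first bound how much the motor command can reveal about the next sample of the stimulus. For a stationary pair, let $\mathcal V_t$ be the closed span of $\{r_k:k<t\}$ and $\{u_k:k\le t\}$.

**Proposition 1.** *Every pair attainable with rate $R\ge0$ satisfies*

$$\operatorname{dist}(r_0,\mathcal V_0)\ge e^{-R}. \tag{4}$$

*Proof.* Fix $m$ and real coefficients $\alpha_k,\beta_k$, and put

$$d_t=r_t-\sum_{k=1}^m\alpha_kr_{t-k}-\sum_{k=0}^m\beta_ku_{t-k}. \tag{5}$$

It suffices to show that $\|d_0\|\ge e^{-R}$ in the limit pair.

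Consider one tracker in the approximating sequence and a window $\tau\le t<\tau+K$. Let $y_t^\circ$ be the part of $y_t$ caused by commands issued before $\tau$. Let $W$ consist of $s_\tau$ and of the values of $\eta_t$ and $y_t^\circ+\nu_t$ throughout the window. By induction in (2), each $u_t$ in the window is a function of $W$ and $r_\tau,\dots,r_{t-1}$.

The $\eta_t$ and $\nu_t$ in the window are independent of $(r,s_\tau,y^\circ)$. The chain rule and the Gaussian channel bound give

$$I(W;r)\le B+\frac1{2\sigma^2}\sum_{t\ge\tau}\mathbb E(y_t^\circ)^2\le B+C\sum_{j\ge1}\gamma^j\,\mathbb Eu_{\tau-j}^2. \tag{6}$$

Here $C$ and $\gamma<1$ depend only on $P$ and $\sigma$. The second inequality follows from Cauchy–Schwarz and the exponential decay of the impulse response of $P$.

The stimulus in the window has a circulant covariance with eigenvalues $|M(e^{2\pi ij/K})|^2$. Since $\int\log|M|=\log M(0)=0$, its entropy is $\frac K2\log(2\pi e)+o(K)$.

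For $t\ge\tau+m$, the difference $r_t-d_t$ is a function of $W$ and $r_\tau,\dots,r_{t-1}$. The Gaussian maximum-entropy bound therefore yields

$$\begin{aligned}
\tfrac K2\log(2\pi e)+o(K)-I(W;r)&\le\sum_{t=\tau}^{\tau+K-1}h(r_t\mid r_\tau,\dots,r_{t-1},W)\\
&\le O(m)+\sum_{t=\tau+m}^{\tau+K-1}\tfrac12\log\big(2\pi e\,\mathbb Ed_t^2\big).
\end{aligned} \tag{7}$$

Average over $0\le\tau<T$, apply Jensen's inequality, and let $T\to\infty$ along the sequence defining the behavior. The last term of (6) becomes a constant times the mean power of $u$. This is bounded in $K$, because the behaviors converge. Writing $\|\cdot\|_K$ for the norm in the behavior, we obtain

$$\tfrac K2\log(2\pi e)-B-o(K)\le\tfrac{K-m}2\log\big(2\pi e\,\|d_0\|_K^2\big).$$

Divide by $K$ and let $K\to\infty$. ∎

One consequence is a form of Bode's integral, analogous to that of [7]. Let $\Phi$ be the spectral density of the error $r-Pu$. Both $(Pu)_0$ and the past errors lie in $\mathcal V_0$. Hence the one-step prediction error of $r-Pu$ has norm at least $e^{-R}$, and the Szegő–Kolmogorov formula gives

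$$\int\log\frac{\sqrt\Phi}{|M|}\ge-R. \tag{8}$$

We now construct trackers. A pole $\lambda$ inside the disc requires the signal $\sum_{k\ge0}\lambda^kr_{t+k}$, which depends on the future. This signal also obeys the causal recursion $x_{t+1}=(x_t-r_t)/\lambda$. The recursion is unstable and loses $\log(1/|\lambda|)$ nats of precision per step. It is therefore enough to remember accurate initial conditions, as in [10].

**Proposition 2.** *Let $F$ be a filter with $F(0)=0$, and let $\varepsilon>0$. For all large $K$, there is a deterministic tracker that reads only $r$, has at most $e^{(\mu(F)+\varepsilon)K}$ states, and satisfies*

$$\mathbb E\big(u_t-(Fr)_t\big)^2\le\varepsilon\qquad\text{for all }t\ge2K.$$

*If $\sigma$ is below a threshold independent of $K$, the same holds for a tracker that reads only the noisy error.*

*Proof.* We may assume that the poles in the disc are simple. Indeed, moving them slightly outward separates them, changes $F$ uniformly little on the circle, and does not increase $\mu(F)$. Then

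$$F=F_++\sum_\lambda c_\lambda\frac z{z-\lambda},\qquad\frac z{z-\lambda}=\sum_{k\ge0}\lambda^kz^{-k}, \tag{9}$$

where $F_+$ is stable and $F_+(0)=0$.

*Learning.* During the first period the tracker outputs zero and passes its readings through a finite quantizer with values in $[-A,A]$. Let $\tilde r$ be the periodic extension of the quantized values. The variance of $r_t$ is bounded and $F$ has summable coefficients. So a quantizer independent of $K$ makes $\mathbb E(F\tilde r-Fr)_t^2$ as small as desired.

Fix a small $\delta>0$ and a large integer $n$. For every multiple $\tau$ of $n$ in $[0,K)$ and every pole $\lambda$, store a *record* $X_{\lambda,\tau}$ on a grid, with

$$\Big|X_{\lambda,\tau}-\sum_{k=0}^{2n-1}\lambda^k\tilde r_{\tau+k}\Big|\le\delta|\lambda|^n. \tag{10}$$

For a real pole, $C|\lambda|^{-n}$ grid points suffice, with $C$ independent of $n$ and $K$. A conjugate pair needs one complex record with $C|\lambda|^{-2n}$ possible values. The records are computed using a counter, a buffer of the last $2n$ quantized samples, and a copy of the first $2n$ samples.

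The logarithm of the number of states is thus at most

$$\lceil K/n\rceil\big(n\mu(F)+O(1)\big)+O(n+\log K).$$

This is below $(\mu(F)+\varepsilon/2)K$ when first $n$ and then $K$ are large.

*Tracking.* Let $t\ge2K$ and write $t\bmod K=\tau+j$ with $0\le j<n$. From the record and the buffer, the tracker computes

$$\lambda^{-j}\Big(X_{\lambda,\tau}-\sum_{k=0}^{j-1}\lambda^k\tilde r_{t-j+k}\Big). \tag{11}$$

By (10), this differs from $\sum_{k\ge0}\lambda^k\tilde r_{t+k}$ by at most $\delta+A|\lambda|^n/(1-|\lambda|)$. The tracker substitutes (11) into (9) and truncates $F_+$ after $2n$ lags. The resulting command uses only past readings. It is uniformly as close to $(F\tilde r)_t$ as desired, which proves the first claim.

*Noisy error.* In the first period $y=0$, so the readings are $r_t-\nu_t$. Define $\tilde r$ and the records from these readings. For small $\sigma$, the signal $F\tilde r$ is still close to $Fr$ in mean square. It remains to recover the same values $\tilde r_t$ in later periods.

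Flag a position if its first reading is within $\zeta$ of a quantizer threshold. This has probability $O(\zeta)$. Store the flagged positions and their quantized values in a list with at most $\sqrt\zeta K$ entries. By Markov's inequality, the list overflows with probability $O(\sqrt\zeta)$. For small $\zeta$ it adds less than $\varepsilon K/4$ to the logarithm of the number of states.

Clip the commands at a constant that exceeds the uniform bound on $|F\tilde r|$. The tracker buffers a fixed number of its recent commands and adds the resulting truncation of $Pu$ to the sensed error. With a long enough buffer, this gives $r_t-\nu_t$ to within $\zeta/4$. At flagged positions it uses the stored value, and elsewhere it quantizes this reading.

If the list did not overflow, the result equals $\tilde r_t$ whenever the current and first-period noise values are both smaller than $\zeta/4$ in magnitude. Thus the buffer used at time $t$ is correct except with probability

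$$O(\sqrt\zeta)+4n\Pr(|\nu_0|\ge\zeta/4).$$

The commands are bounded and $Fr$ has bounded fourth moments. The exceptional event therefore contributes arbitrarily little to the mean square error when first $\zeta$ and then $\sigma$ are small. ∎

To show that these bounds meet, we need a decomposition. Let $\mathcal S$ be the set of analytic functions $a=\sum_{k\ge0}a_kz^k$ on the disc with real coefficients and $|a|\le1$. Let $zH^2$ be the space of square-summable power series that vanish at zero.

Consider a stationary pair that satisfies (4), in which $r$ has density $|M|^2$. The sequence $w=M^{-1}r$ is white with unit variance, and $w_t-r_t\in\mathcal V_t$. Let $\xi_t$ be the component of $r_t$ orthogonal to $\mathcal V_t$, normalized to unit length. Since $\xi_t\in\mathcal V_{t+1}$, the $\xi_t$ are orthonormal. Projecting onto their span gives

$$w=a\xi+w',\qquad u=q\xi+u',\qquad a_k=\langle w_k,\xi_0\rangle,\quad q_k=\langle u_k,\xi_0\rangle, \tag{12}$$

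with $w'$ and $u'$ orthogonal to every $\xi_t$.

Because $\xi_0\perp\mathcal V_0$, we have $a_k=0$ for $k<0$ and $q_k=0$ for $k\le0$. The spectral density $1-|a|^2$ of $w'$ is nonnegative. Hence

$$a\in\mathcal S,\qquad a(0)=\operatorname{dist}(r_0,\mathcal V_0)\ge e^{-R},\qquad q\in zH^2. \tag{13}$$

We also use Carathéodory's theorem [16, Ch. I, §2]: for $a\in\mathcal S$ and $m\ge1$, some finite Blaschke product $b_m$ has the same first $m$ Taylor coefficients as $a$. Its construction preserves real coefficients. Recall that $|b_m|=1$ on the circle, and that $|b_m(0)|$ is the product of the moduli of its zeros.

**Proposition 3.** *Let $R\ge0$, and let $(r,u)$ be a stationary pair in which $r$ has density $|M|^2$. The following are equivalent.*

*(a) The pair is attainable with rate $R$.*

*(b) The pair satisfies (4).*

*(c) The pair is a limit of pairs $(r,Fr)$, where the filters satisfy $F(0)=0$ and $\mu(F)\le R$.*

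*Moreover, for a given filter $F$, the pair $(r,Fr)$ is attainable with rate $R$ if and only if $F(0)=0$ and $\mu(F)\le R$.*

*Proof.* Proposition 1 shows that (a) implies (b).

For a fixed filter, the covariances of $(r,Fr)$ under (1) are Riemann sums that converge to their stationary values. Proposition 2 and a diagonal argument then show that (c) implies (a).

Assume (b) and use (12). Split $u'$ into its projection on the closed span of $w'$ and an orthogonal remainder. Approximate the projection in norm by $Xw'$, with $X$ a trigonometric polynomial. Approximate the spectral measure of the remainder weakly by $|Y|^2$, with $Y$ a polynomial, using Fejér means and the Fejér–Riesz theorem. It thus suffices to treat pairs with cross-spectrum and spectrum

$$\Phi_{uw}=q\bar a+X(1-|a|^2),\qquad\Phi_u=|q|^2+|X|^2(1-|a|^2)+|Y|^2. \tag{14}$$

With $b_m$ as above and $p\ge1$, put

$$Q=q+X(b_m-a)+z^pY.$$

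Since $z^m$ divides $b_m-a$, we have $Q\in zH^2$ for large $m$. The command $(Q/b_m)w$ has cross-spectrum $Q\bar b_m$ with $w$, and spectrum $|Q|^2$.

Let $p\to\infty$. By the Riemann–Lebesgue lemma, all cross terms containing $z^p$ tend weakly to zero. Next let $m\to\infty$. Then $b_m\to a$ weak-$*$ in $L^\infty$, and in the same sense

$$(b_m-a)\bar b_m=1-a\bar b_m\to1-|a|^2,$$

$$|b_m-a|^2=1+|a|^2-2\operatorname{Re}(a\bar b_m)\to1-|a|^2.$$

So the two spectra converge weakly to (14). Finally, approximate $Q$ in $L^2$ by a Taylor polynomial and set $F=Q/(b_mM)$. Then $F(0)=0$ and $\mu(F)\le-\log b_m(0)\le R$. This proves (c).

In the last statement, sufficiency follows from (c). For necessity, suppose that $u=Fr$ is attainable. Then (12) gives $q=FMa$. Write $F=F_1/F_2$ with coprime polynomials, so that $F_2q=F_1Ma$ in the disc.

Since $q(0)=0$ and $a(0)>0$, we get $F_1(0)=0$, and hence $F(0)=0$. Also, $a$ vanishes at each pole of $F$ in the disc, with multiplicity. Dividing $a$ by the corresponding Blaschke product and applying the maximum principle gives $e^{-R}\le a(0)\le e^{-\mu(F)}$. ∎

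This answers **Problem 1**. The memory cost of a Bode plot does not depend on the shape $M$ of the stimulus spectrum.

## IV. Optimal Tracking and Internal Models

We now minimize (3). Factor $|P|^2+\rho=|\Delta|^2$ on the circle, with $\Delta$ and $1/\Delta$ stable. Define

$$H(z)=\frac{P(1/z)}{P(z)P(1/z)+\rho},\qquad L=\Delta MH=\sum_{k\in\mathbb Z}\ell_kz^{-k},\qquad J_\infty=\int\frac{\rho|M|^2}{|P|^2+\rho}.$$

Completing the square at each frequency expresses the cost of a stationary pair as

$$\|(r-Pu)_0\|^2+\rho\|u_0\|^2=J_\infty+\|(\Delta u-Lw)_0\|^2. \tag{15}$$

Thus $u=Hr$ is the best response to each sinusoid when an exact internal model is available, and $J_\infty$ is its cost.

Define the Hankel operator $\Gamma$ by

$$(\Gamma a)_j=\sum_{k\ge0}\ell_{j+k}a_k,\qquad j\ge0.$$

The number $(\Gamma a)_j$ is the coefficient of $z^{-j}$ in $La$. Because $L$ is a filter, the $\ell_k$ decay exponentially and $\Gamma$ has finite rank. In particular, $\Gamma$ maps coefficientwise convergent sequences in $\mathcal S$ to convergent sequences in $\ell^2$. The minimum below is therefore attained.

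**Proposition 4.** *For every $R>0$,*

$$\lim_{K\to\infty}J^*(K,RK)=J(R):=J_\infty+\min\big\{\|\Gamma a\|_2^2:\ a\in\mathcal S,\ a(0)\ge e^{-R}\big\}. \tag{16}$$

*Trackers that read only the noisy error approach the same value as $K\to\infty$ and then $\sigma\to0$. Furthermore:*

*(i) If $B=o(K)$, then $\liminf J^*(K,B)\ge J(0)=J_\infty+\sum_{k\ge0}\ell_k^2$. This is the Wiener cost, the optimum over stable filters with $F(0)=0$.*

*(ii) If $H(0)=0$, then $J(R)=J_\infty$ exactly when $R\ge\mu(H)$.*

*(iii) Otherwise, there is $c>0$ such that $J(R)=J_\infty+ce^{-2R}$ for all large $R$.*

*Proof. Lower bound.* Let $R\ge0$. Take trackers with bounded costs and $\limsup B/K\le R$, and choose a behavior of each. Since $|P|^2+\rho$ is bounded below, the powers of their commands are bounded. Every subsequence therefore has a further subsequence converging to an attainable pair. The left side of (15) is continuous under this convergence, because $P$ has summable coefficients.

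In the limit pair, $(\Delta u)_0\in\mathcal V_0$ is orthogonal to $\xi_j$ for $j\ge0$. By (12),

$$\langle(Lw)_0,\xi_j\rangle=\sum_k\ell_ka_{k-j}=(\Gamma a)_j.$$

Bessel's inequality gives $\|(\Delta u-Lw)_0\|^2\ge\|\Gamma a\|_2^2$. Together with (13) and (15), this proves the lower bound.

*Upper bound.* Let $R>0$ and take a minimizer $a$. Replacing it by $(1-\delta)a+\delta$ makes $a(0)>e^{-R}$ and changes $\Gamma a$ by $O(\delta)$. By Carathéodory's theorem, choose a finite Blaschke product $b$ with $b(0)=a(0)$ and $\Gamma b$ close to $\Gamma a$. Set

$$F=\frac{Lb-\sum_{j\ge0}(\Gamma b)_jz^{-j}}{b\,\Delta M}. \tag{17}$$

The numerator is a stable filter that vanishes at zero. Hence $F(0)=0$ and $\mu(F)\le-\log b(0)<R$. Since $|b|=1$ on the circle,

$$\int|\Delta MF-L|^2=\|\Gamma b\|_2^2.$$

By (15), the cost of $(r,Fr)$ is arbitrarily close to $J(R)$. Proposition 2 implements $F$ to any accuracy with memory at most $RK$, for either kind of sensing. This proves (16) and the statement after it.

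*Special regimes.* For $R=0$, the only feasible function is $a=1$. With $b=1$, the filter (17) is stable and has cost $J(0)$. This proves (i).

Next, $\Gamma a=0$ holds exactly when $Ha\in zH^2$. For $a(0)\ne0$, the last part of the proof of Proposition 3 shows that this requires $H(0)=0$ and $|a(0)|\le e^{-\mu(H)}$. If $H(0)=0$, the Blaschke product on the poles of $H$ attains this bound. This proves (ii).

Finally, let $c$ be the infimum of $\|\Gamma a\|_2^2$ over bounded analytic $a$ with $a(0)=1$. Since $\Gamma$ has finite rank, a polynomial $a^*$ attains it. By the preceding paragraph, $c>0$ unless $H(0)=0$. Scaling gives $J(R)-J_\infty\ge ce^{-2R}$, with equality as soon as $e^{-R}a^*\in\mathcal S$. ∎

This answers **Problem 2**. Since $1/H(z)=P(z)+\rho/P(1/z)$, case (ii) occurs exactly when $\rho>0$ and $P(\infty)=0$. A sufficiently long sensorimotor delay always leads to case (iii).

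A more familiar use of memory is to store the amplitudes and phases of a bank of oscillators, and to add their output to a linear loop. We model such a *replay tracker* by $u=Qr+v$. Here $Q$ is a fixed stable filter, for which we charge no memory, and $v$ is any $K$-periodic signal of finite power with $I(v;r)\le RK$.

**Proposition 5.** *Suppose that $H$ has a pole $\lambda$ in the open disc, and put $\kappa=(1+|\lambda|)/(1-|\lambda|)$. There is $c'>0$, independent of $Q$ and $R>0$, such that the costs of replay trackers have lower limit at least $J_\infty+c'e^{-2\kappa R}$ as $K\to\infty$.*

*Proof.* Put $G=\Delta M(H-Q)$. Completing the square shows that the cost is $J_\infty+o(1)$ plus the mean square distance between $Gw$ and $\Delta v$.

One period of $Gw$ is a Gaussian vector with covariance eigenvalues $|G(e^{2\pi ij/K})|^2$. Apply the reverse water-filling formula for its rate–distortion function [15, Ch. 10] and pass to the limit in the Riemann sums. The lower limit of the mean square distance is at least

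$$D=\int\min(\theta,|G|^2),\qquad\text{where}\quad\int\tfrac12\log^+\frac{|G|^2}\theta=R.$$

Let $\Theta$ be the Blaschke product on the poles of $H$ in the disc. Then $\Theta G$ is analytic on the closed disc. Its value $g$ at $\lambda$ is nonzero and independent of $Q$. Let $p_\lambda\le\kappa$ be the Poisson kernel. Subharmonicity and Jensen's inequality give

$$\log|g|\le\int p_\lambda\log|G|=\int\frac{p_\lambda}2\Big[\log\min(\theta,|G|^2)+\log^+\frac{|G|^2}\theta\Big]\le\tfrac12\log(\kappa D)+\kappa R.$$

Take $c'=|g|^2/\kappa$. ∎

So when $H(0)=0$ and $R\ge\mu(H)>0$, the optimal tracker matches an exact internal model and no replay tracker does. The difference lies in (11), where the incoming stimulus is needed to read the stored record.

## V. Examples and Experimental Stimuli

Two cases of (16) have closed forms.

*Pure prediction.* Let $P=1$ and $\rho=0$, so that the only obstacle is the one-step lag in (2). Then $L=M$ and $\|\Gamma a\|_2=|a(0)|$. Hence $J(R)=e^{-2R}$, which is approximately $e^{-B/N}$. For any finite Blaschke product with $b(0)=e^{-R}$, the filter (17) has sensitivity $1-F=e^{-R}/(bM)$. Its magnitude is that of the Wiener sensitivity reduced by $e^{-R}$ at every frequency, so (8) is sharp.

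*A first-order plant.* Let $P=1/(1-\alpha z)$ with $0<\alpha<1$, and let $\rho>0$. Define $\lambda\in(0,1)$ by

$$\lambda+\frac1\lambda=\frac{1+\rho(1+\alpha^2)}{\rho\alpha}.$$

Then $L$ is a constant multiple of $M/(1-\lambda/z)$, so $\ell_k=\ell_0\lambda^k$ for $k\ge0$. It follows that $(\Gamma a)_j=\ell_0\lambda^ja(\lambda)$. The Schwarz–Pick lemma gives

$$\frac{J(R)-J_\infty}{J(0)-J_\infty}=\left(\frac{\max(e^{-R}-\lambda,\,0)}{1-\lambda e^{-R}}\right)^2.$$

For $\lambda=0.8$, the ideal cost is reached with $2\log_2(1.25)\approx0.64$ bits per sinusoid.

Experiments usually fix the amplitudes and randomize only the phases [14]. The conclusion for small memory extends to such stimuli when sensing is noisy. Choose any frequencies $\omega_j\in\big((j-1)\pi/N,\,j\pi/N\big)$ and let

$$r_t=\sum_{j=1}^NA_j\cos(\omega_jt+\varphi_j),\qquad A_j=\sqrt{2/N}\,\big|M(e^{i\omega_j})\big|, \tag{18}$$

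with independent uniform phases. The tracker may know the amplitudes and frequencies.

**Proposition 6.** *Let the stimulus be (18). Suppose that the reading of $r_t$ in (2) also carries independent white Gaussian noise of variance $\sigma^2$. If $B=o(N)$, then every limit of behaviors satisfies (4) with $R=0$. Its Bode plot is therefore causal, and the costs have lower limit at least $J(0)$.*

*Proof.* Choose integers $\Lambda,p\to\infty$ with $B=o(\Lambda)$ and $p\Lambda=o(N)$. Let $g$ be a stationary Gaussian process with density $|M|^2$. We first couple $r$ and $g$ on $0\le t<\Lambda$ so that

$$\mathbb E\sum_t(r_t-g_t)^2=o(\Lambda). \tag{19}$$

Group the $N$ subintervals into consecutive bands $E$, each containing between $p$ and $2p$ of them. Move all frequencies in a band to its center $\omega_E$, both in (18) and in the spectral representation of $g$. This changes each sample by $O((p\Lambda/N)^2)$ in mean square.

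Both processes now have the form $\operatorname{Re}\sum_EZ_Ee^{i\omega_Et}$ with independent centered coefficients. For $g$, the coefficient is circular Gaussian with variance $\frac2\pi\int_E|M(e^{i\omega})|^2d\omega$. For $r$, it is $\sum_{\omega_j\in E}A_je^{i\varphi_j}$. The two variances agree up to a factor $1+o(1)$, as do the amplitudes within a band, uniformly in $E$.

The central limit theorem, with convergence of second moments, lets us couple the two coefficients with mean square difference $o(p/N)$. Coupling independently in each band gives (19).

Fix $0<\delta\le\sigma$. Split the noise on $r$ into $\delta\chi$, with $\chi$ standard white Gaussian noise, and an independent remainder absorbed into $\eta$. The tracker then has the form (2) with input $o=r+\delta\chi$.

Let $\Sigma$ be the covariance of $g+\delta\chi$ on the window. We have $\Sigma\succeq\delta^2I$. Also $\det\Sigma\ge1$, since every one-step prediction variance is at least $M(0)^2=1$. By convexity and (19), the relative entropy $\mathcal D$ of $o$ with respect to $g+\delta\chi$ on the window satisfies

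$$\mathcal D\le\frac1{2\delta^2}\,\mathbb E\sum_t(r_t-g_t)^2=o(\Lambda).$$

Equation (19) also gives $\mathbb E[o^\top\Sigma^{-1}o]=\Lambda+o(\Lambda)$. Therefore

$$h(o)=\tfrac12\log\det(2\pi\Sigma)+\tfrac12\mathbb E[o^\top\Sigma^{-1}o]-\mathcal D\ge\tfrac\Lambda2\log(2\pi e)-o(\Lambda).$$

By stationarity, this holds for every window of length $\Lambda$.

Now repeat (6) and (7) on these windows, predicting $o$ in place of $r$. The noise $\chi$ in a window is independent of $(W,r)$, so the information in $W$ about that window of $o$ is at most $I(W;r)$. Since $B=o(\Lambda)$, the residual (5) formed from $o$ has limiting root mean square at least $1$. By the triangle inequality,

$$\|d_0\|\ge1-\delta\Big(1+\sum_k\alpha_k^2\Big)^{1/2}.$$

Letting $\delta\to0$ proves (4) with $R=0$.

By (13), $a=1$ and $w=\xi$. The Bode plot from $r$ to $u$ is then $q/M\in zH^2$. The bound on the cost follows as in Proposition 4. ∎

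## VI. Conclusion

For periodic Gaussian stimuli with many harmonics, we found which second-order behaviors a given memory permits and the least quadratic cost it allows. Predictability is governed by memory per sinusoid. When this ratio tends to zero, no learning rule improves on the Wiener filter, however long the stimulus is repeated. When it is positive, the optimal response can be highly coherent and noncausal at once, and its cost is given by (16).

The results are asymptotic and concern scalar, stable, discrete-time plants. We have not fitted them to fish data, and we do not suggest that fish implement the records of Proposition 2. Formula (16) uses Gaussian amplitudes at every harmonic. For fixed amplitudes, our lower bound covers only memory $o(N)$. When the tracker senses only the error, with a fixed noise level, (16) remains a lower bound, but we have shown it to be sharp only as the noise vanishes. The exact trade-offs for fixed noise and for sparse sets of harmonics remain open. Experiments that vary the number of sinusoids under a fixed spectral envelope would test whether memory is the resource that limits the animal.
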